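\documentclass[12pt,oneside]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{notation}{Notation}
\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{Global asymptotic equivalence for scalar stochastic differential equations with positive drift and small fractional noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider a continuously observed scalar equation with small additive fractional noise of known Hurst index $H\ne\frac12$. The drift $b$ is an unknown element of a $\beta$--H\"older ball and is bounded away from zero and infinity. As the noise vanishes, we show that this model is globally asymptotically equivalent, in Le Cam's sense, to an explicit Gaussian model with signal $b^H/H$. This holds for $\beta>\max(\frac12,1-H)$ when the path is observed up to a first passage time, and for $\beta>\max(H,1-H)$ when it is observed on a fixed time interval. For $H>\frac12$ both conditions are sharp.
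\end{abstract}

\section{Introduction}
Consider the scalar equation
\begin{equation}\label{SDE}
X_t=\int_0^tb(X_u)du+\ep B_t,\qquad t\ge0,
\end{equation}
where $B$ is a fractional Brownian motion with known Hurst index $H\in(0,1)\setminus\{\frac12\}$ and $b$ is an unknown positive function. Our aim is to identify the statistical experiment generated by one path of \eqref{SDE} as $\ep\to0$, without a parametric model for $b$.

For $H=1/2$ this question has a classical answer. Estimation is treated by Kutoyants \cite{Kutoyants}, and equivalence with the Euler scheme by Milstein and Nussbaum \cite{MN} and Mariucci \cite{Mariucci}. The work closest to ours is that of Genon-Catalot, Lar\'edo and Nussbaum \cite{GLN}. They showed that a small diffusion with smooth positive drift, observed up to a first passage time, is asymptotically equivalent to the white noise model $dY_x=2\sqrt{b(x)}\,dx+\ep\,dW_x$. Their proof rests on the independence of the times between level crossings.

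For $H\ne1/2$, Nakajima and Shimizu \cite{NS} proved asymptotic normality and convergence of moments of the maximum likelihood estimator in smooth parametric models. Multiplicative noise is considered in \cite{Nakajima}, discrete observations in \cite{NNS}, and kernel estimators of the trend in \cite{MPR}. These results concern particular estimators. Asymptotic equivalence compares all decision problems with bounded loss at once. Under fractional noise it was established for regression with deterministic design by Schmidt-Hieber \cite{SH}. We know of no such theorem for \eqref{SDE}, where the design is the solution itself and is correlated with the noise at every scale.

Let $x^b$ solve $\dot x_t=b(x_t)$, $x_0=0$, and let $\tau_b(x)=\int_0^xdy/b(y)$ be its inverse. We compare \eqref{SDE} with the Gaussian model
\begin{equation}\label{Gauss}
Y_x=\int_0^x\frac{b(y)^H}{H}dy+\ep N_b(x),\qquad N_b(x):=\int_0^xb(y)^H\,dB_{\tau_b(y)}.
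\end{equation}
We prove that the two are asymptotically equivalent over a whole $\beta$--H\"older ball of drifts bounded away from zero and infinity. We need $\beta>\max(\frac12,1-H)$ for observation up to a first passage time, and $\beta>\max(H,1-H)$ for a fixed horizon. Thus Lipschitz drifts are covered for every $H$. For $H>1/2$ both conditions are also necessary. For $H<1/2$ we do not know whether $1-H$ is the exact threshold.

The map $b\mapsto b^H/H$ takes the place of the square root in \cite{GLN}. It removes the singular part of the dependence of the noise on $b$: the law of $N_b$ is equivalent to that of $B$. Unlike in the Brownian case, $N_b$ cannot be replaced by $B$ itself.

The main tool is a non-anticipating contraction of $L^2$ which applies a different random time change at each frequency. It is inspired by Alinhac's paracomposition \cite{Alinhac}, and we estimate it by the averaging idea of Catellier and Gubinelli \cite{CG}. It allows us to realize both likelihood processes on one space, in the spirit of Nussbaum \cite{Nussbaum} and Dalalyan and Rei\ss{} \cite{DR}. A delayed pilot estimator replaces the sample splitting that is normally used to obtain global results.

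Section 2 defines the experiments and states the theorems. Section 3 contains the proofs.

\section{Main results}
Put $\alpha=H-\frac12$, $\alpha_+=\max(\alpha,0)$ and $d_H^2=\Gamma(2H+1)\sin\pi H$. Let $D_{0+}^\alpha$ be the Riemann--Liouville derivative, read as the integral $I_{0+}^{-\alpha}$ if $\alpha<0$. Call a function $\varphi$ on $[0,\infty)$ \emph{admissible} if it is H\"older continuous of some order greater than $\alpha_+$ on bounded intervals. For such $\varphi$ set
\[
\cQ\varphi(x):=d_H^{-1}x^\alpha D_{0+}^\alpha\left[(\cdot)^{-\alpha}\varphi\right](x).
\]
With $c_H=(d_H\Gamma(-\alpha))^{-1}$ and $k(x,y)=c_H(x/y)^\alpha(x-y)^{-\alpha-1}$, this reads
\begin{equation}\label{Q}
\cQ\varphi(x)=\lim_{r\downarrow0}\left\{\int_0^{x-r}k(x,y)\varphi(y)dy-\frac{c_H}{\alpha}r^{-\alpha}\varphi(x)\right\}.
\end{equation}
The last term vanishes in the limit if $\alpha<0$. By homogeneity,
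\begin{equation}\label{dil}
\cQ[\varphi(\lambda\,\cdot)](x)=\lambda^\alpha\cQ\varphi(\lambda x),\qquad\lambda>0.
\end{equation}

We use the following standard facts (see \cite{NO,SKM}). There is a Wiener process $W$, generating the same filtration as $B$, such that $B=\cK W$. Here $\cK w(x)=\int_0^xK_H(x,y)dw(y)$ and $K_H$ is the usual Volterra kernel. For admissible $\varphi$, the function $\cQ\varphi$ is locally square integrable and $\cK(\int_0^\cdot\cQ\varphi)=\int_0^\cdot\varphi$. If $w'\in C_c^\infty(0,\infty)$, then $\cK w$ is smooth and $\cQ[(\cK w)']=w'$.

By Nualart and Ouknine \cite{NO}, if $b$ is bounded and H\"older continuous of order greater than $1/2$, then \eqref{SDE} has a unique strong solution. Its law $P_b$ is equivalent to the law $P_0$ of $\ep B$ on bounded time intervals. The process $Z=\cK^{-1}X=\int_0^\cdot\cQ(b\circ X)dt+\ep W$ generates the filtration $(\cF_t)$ of $X$, and for a bounded stopping time $S$,
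\begin{equation}\label{lik}
\log\frac{dP_b}{dP_0}\Big|_{\cF_S}=\frac1{\ep^2}\int_0^S\cQ(b\circ X)dZ-\frac1{2\ep^2}\int_0^S\cQ(b\circ X)^2dt .
\end{equation}

Fix $a>0$ and $T>0$, and put $\delta=\ep\log^2(1/\ep)$. We define four experiments with parameter $b$.
\begin{itemize}
\item In $\cE_\ep^a$ one observes $X$ up to $T_a=\inf\{t:X_t=a\}$.
\item In $\cG_\ep^a$ one observes the process $Y$ of \eqref{Gauss} on $[0,a]$.
\item In $\cE_{\ep,T}$ one observes $X$ on $[0,T]$.
\item In $\cG_{\ep,T}$ one observes $A$ and $(Y_x)_{x\le A}$, where $A$ is independent of $Y$ and uniformly distributed on $\ep\mathbb{Z}\cap[x_T^b-\delta,x_T^b+\delta]$.
\end{itemize}
The endpoint in $\cG_{\ep,T}$ is blurred because $x_T^b$ itself would reveal a functional of $b$ without error.

The Le Cam distance $\Delta$ is the infimum of all $d$ such that each of two experiments can be mapped to the other by a Markov kernel not depending on $b$, with total variation error at most $d$ for every $b$ (see \cite{LeCam}). Minimax risks for losses with values in $[0,1]$ differ by at most $\Delta$. We write $[\,\cdot\,]_\beta$ for the H\"older seminorm.

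\begin{assumption}\label{A1}
For some $0<b_-<b_+$, $L>0$ and $\beta\in(0,1]$, the parameter set is
\[
\Sigma=\left\{b:\R\to[b_-,b_+]\ :\ [b]_\beta\le L\right\}.
\]
\end{assumption}
\begin{assumption}\label{A2}
$\beta>\max(\frac12,1-H)$.
\end{assumption}
\begin{assumption}\label{A3}
$\beta>\max(H,1-H)$.
\end{assumption}
Assumption \ref{A3} implies Assumption \ref{A2}, under which $N_b$ is a Young integral.

\begin{theo}\label{main}
Let $H\in(0,1)\setminus\{\frac12\}$ and $\ep\to0$.
\begin{enumerate}
\item[(i)] Under Assumptions \ref{A1} and \ref{A2}, $\Delta(\cE_\ep^a,\cG_\ep^a)\to0$.
\item[(ii)] Under Assumptions \ref{A1} and \ref{A3}, $\Delta(\cE_{\ep,T},\cG_{\ep,T})\to0$.
\end{enumerate}
\end{theo}

Let $\cG_\ep^{a,0}$ be the Gaussian shift experiment $dY_x=H^{-1}b(x)^Hdx+\ep\,dB_x$, $x\in[0,a]$.

\begin{coro}\label{cor}
Suppose that Assumptions \ref{A1} and \ref{A2} hold.
\begin{enumerate}
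\item[(a)] Let $b_0\in\Sigma$ and let $d_\ep\to0$, however slowly. On $\{b\in\Sigma:\|b-b_0\|_\infty\le d_\ep\}$, the experiment $\cE_\ep^a$ is asymptotically equivalent to the Gaussian shift obtained from $\cG_\ep^a$ by replacing $N_b$ with $N_{b_0}$.
\item[(b)] For any family of decision problems on $\Sigma$ with losses in $[0,1]$, possibly depending on $\ep$, the minimax risk tends to zero in $\cE_\ep^a$ if and only if it does so in $\cG_\ep^{a,0}$.
\end{enumerate}
\end{coro}

\begin{remark}
In the shift of part (a), the information in a smooth direction $f$ is $\int_0^{\tau_{b_0}(a)}\cQ(f\circ x^{b_0})^2dt$. For $f=\partial_\theta b$ this is the limiting information $\Gamma_H$ of \cite{NS}. Part (b) applies to indicator losses. Hence rates, exact constants in probability and detection boundaries can be computed in $\cG_\ep^{a,0}$.
\end{remark}

\begin{theo}\label{sharp}
Let $H\in(0,1)\setminus\{\frac12\}$ and suppose that Assumption \ref{A1} holds. In (i) and (ii), restrict the experiments to $\Sigma\cap C_b^\infty$, so that they are well defined.
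\begin{enumerate}
\item[(i)] If $\beta\le1/2$, then $\Delta(\cE_\ep^a,\cG_\ep^a)\not\to0$. The conclusion of Corollary \ref{cor}(a) fails as well, at a constant $b_0$.
\item[(ii)] If $\beta\le H$, then $\Delta(\cE_{\ep,T},\cG_{\ep,T})\not\to0$.
\item[(iii)] Under Assumption \ref{A2}, $\Delta(\cE_\ep^a,\cG_\ep^{a,0})\not\to0$.
\end{enumerate}
\end{theo}

\section{Proofs}
We prove the two cases of Theorem \ref{main} together. In case (i) the level $a$ is fixed. In case (ii) it denotes a variable level in $[b_-T/2,2b_+T]$. Let $\bar a-1$ be the largest value of $a$, and put $T_0=2\bar a/b_-$ and $s=\beta-\alpha_+$. Choose $\gamma<H$ so close to $H$ that
\begin{equation}\label{gam}
\begin{gathered}
\kappa:=s+\gamma-1>0,\qquad\beta\gamma>\alpha,\\
\tfrac12+(1+\beta)s>\beta+1-\gamma,\qquad1+\beta+2s>2(\beta+1-\gamma),
\end{gathered}
\end{equation}
and in case (ii) also
\begin{equation}\label{gam2}
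2s>\beta+1-\gamma.
\end{equation}
This is possible because all these inequalities are strict at $\gamma=H$. For the third one with $H<1/2$, use $\beta^2>(1-H)^2>\frac12-H$. Define
\[
\eta=\ep\log(1/\ep),\qquad\rho=\eta^{1/(\beta+1-\gamma)},\qquad\Omega_\ep=\left\{\ep[B]_{\gamma,[0,T_0]}\le\eta\right\}.
\]
The events $\Omega_\ep$ increase to an event of probability one as $\ep\downarrow0$. We have
\begin{equation}\label{scales}
\eta\rho^\gamma=\rho^{1+\beta},\qquad\eta\rho^\kappa=\rho^{\beta+s},\qquad\eta\rho^\kappa\log(1/\rho)=o(\ep).
\end{equation}

\begin{notation}
The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\R)$. Constants in $\lesssim$, $O(\cdot)$ and $o(\cdot)$ are deterministic and uniform in $b$ and $a$, and $\ep$ is small. The \emph{dyadic pieces} of $(0,x)$ are the intervals $[2^{-j-1}x,2^{-j}x]$, $j\ge1$, and their reflections about $x/2$. On a piece of length $r$,
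\begin{equation}\label{kbound}
|k(x,y)|+r|\partial_yk(x,y)|\lesssim
\begin{cases}
r^{-\alpha}x^{-1}\le r^{-\alpha-1}&\text{to the left of }x/2,\\
r^{-\alpha-1}&\text{to the right of }x/2.
\end{cases}
\end{equation}
\end{notation}

We begin with two elementary estimates.

\begin{lemm}\label{avg}
Let $1-\gamma<p\le1$. For an interval $J$, a point $y_0\in J$ and $z_0\in\R$,
\[
\left|\int_J\{F(y+z(y))-F(y+z_0)\}dy\right|\lesssim[F]_p|J|^p\left(|z(y_0)-z_0|+[z]_{\gamma,J}|J|^\gamma\right).
\]
In case (ii), $|X_T-x_T^b|\lesssim\eta$ on $\Omega_\ep$.
\end{lemm}
\begin{proof}
For $I=[y_1,y_2]$, the function $\Phi_I(z)=\int_IF(y+z)dy$ has derivative $F(y_2+z)-F(y_1+z)$. It is therefore Lipschitz with constant $[F]_p|I|^p$. Divide $J$ into $2^n$ equal intervals $I$ and set $S_n=\sum_I\Phi_I(z(\min I))$. Then $S_n\to\int_JF(y+z(y))dy$ and
\[
|S_{n+1}-S_n|\le2^n[F]_p[z]_\gamma(2^{-n}|J|)^{p+\gamma}.
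\]
Summing over $n$ and comparing $S_0$ with $\Phi_J(z_0)$ proves the inequality.

The function $U=X-\ep B$ has derivative $b(X)\in[b_-,b_+]$. Thus $T=\int_0^{U_T}dy/b(y+z(y))$ with $z=\ep B\circ U^{-1}$. The inequality with $F=1/b$ and $y_0=z_0=0$ gives $|T-\tau_b(U_T)|\lesssim\eta$, and the second claim follows.
\end{proof}

\begin{lemm}\label{pt}
For admissible $\varphi$, $r>0$ and $x$ in a bounded subset of $(0,\infty)$,
\[
|\cQ\varphi(x)|\lesssim(x\wedge r)^{-\alpha_+}\sup_{[0,x]}|\varphi|+\one_{\{\alpha>0\}}\int_0^{x\wedge r}\frac{|\varphi(x)-\varphi(x-z)|}{z^{1+\alpha}}dz .
\]
\end{lemm}
\begin{proof}
If $\alpha<0$, then $\int_0^x|k(x,y)|dy\lesssim x^{-\alpha}$. If $\alpha>0$, split the integral in \eqref{Q} at $x-r'$, where $r'=(x\wedge r)/2$. We have $\int_0^{x-r'}|k(x,y)|dy\lesssim(r')^{-\alpha}$. On the remaining part, write $k(x,y)=c_H(x-y)^{-\alpha-1}\{1+O((x-y)/x)\}$ and $\varphi(y)=\varphi(x)+\{\varphi(y)-\varphi(x)\}$.
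\end{proof}

The next lemma describes how $\cQ$ behaves under a change of time, and it explains the exponent $H$ in \eqref{Gauss}. For a positive $\beta$--H\"older function $v$, define $\tau_v$ and $N_v$ as for $b$, and put
\[
\bar u(y,x)=\int_0^1\frac{d\lambda}{v(y+\lambda(x-y))},\qquad
\omega_v(x,y)=\frac{\{\bar u(0,x)/\bar u(0,y)\}^\alpha}{v(x)^{1/2}\,v(y)^H\,\bar u(y,x)^{H+1/2}}-1 .
\]
For $N\in C^\gamma$ let
\[
\cM_vN(x):=\int_0^xk(x,y)\,\omega_v(x,y)\,dN(y),
\]
understood as the sum of the Young integrals over the dyadic pieces of $(0,x)$.

\begin{lemm}\label{tc}
The operator $\cM_v$ is bounded from $C^\gamma[0,\bar a]$ to $L^\infty(0,\bar a)$. For admissible $\varphi$,
\begin{equation}\label{ident}
v(x)^{-1/2}\,\cQ\left[(v^{1-H}\varphi)\circ\tau_v^{-1}\right](\tau_v(x))=\cQ\varphi(x)+\cM_v\Big(\int_0^\cdot\varphi\Big)(x).
\end{equation}
If $v_n\to v$ uniformly on $[0,\bar a]$ with $\sup_n[v_n]_\beta<\infty$, then $\cM_{v_n}N_{v_n}\to\cM_vN_v$ uniformly, for every path of $B$ that is H\"older continuous of some order greater than $\gamma$.
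\end{lemm}
\begin{proof}
The function $\omega_v(x,\cdot)$ vanishes at $x$ and is $\beta$--H\"older, uniformly in $x$. Choose $\beta'<\beta$ with $\beta'+\gamma>1+\alpha_+$. Young's inequality \cite{Young} states that
\[
\Big|\int_I\phi\,dN\Big|\lesssim[N]_\gamma|I|^\gamma\Big(\sup_I|\phi|+|I|^{\beta'}[\phi]_{\beta',I}\Big).
\]
By \eqref{kbound}, a piece of length $r$ contributes at most a constant times $[N]_\gamma[\omega_v(x,\cdot)]_{\beta'}$, multiplied by $r^{\beta'+\gamma-\alpha-1}$ on the right of $x/2$ and by $x^{\beta'-1}r^{\gamma-\alpha}$ on the left. Summing over the pieces,
\begin{equation}\label{Mb}
|\cM_vN(x)|\lesssim[N]_\gamma\,[\omega_v(x,\cdot)]_{\beta'}\,x^{\beta'+\gamma-\alpha-1}.
\end{equation}
This proves boundedness.

By interpolation, $v_n\to v$ and $\omega_{v_n}(x,\cdot)\to\omega_v(x,\cdot)$ in $C^{\beta'}$, uniformly in $x$, and $B\circ\tau_{v_n}\to B\circ\tau_v$ in $C^\gamma$. Hence $N_{v_n}\to N_v$ in $C^\gamma$. Since \eqref{Mb} is a bilinear estimate in $(\omega,N)$, the convergence follows.

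For \eqref{ident}, substitute $t=\tau_v(y)$ in \eqref{Q} and use
\[
v(x)^{-1/2}\,k(\tau_v(x),\tau_v(y))\,v(y)^{-H}=k(x,y)\{1+\omega_v(x,y)\}.
\]
When $\alpha>0$ the subtracted terms agree in the limit, because
\[
v(x)^{1/2-H}\{\tau_v(x)-\tau_v(x-r)\}^{-\alpha}=r^{-\alpha}+O(r^{\beta-\alpha}).\qedhere
\]
\end{proof}

For $b\in\Sigma$, the process $W^b(x)=\int_0^{\tau_b(x)}b(x_t^b)^{1/2}dW_t$ is a Wiener process. Put
\[
\mu_b=\cM_bN_b,\qquad w_b=W^b-\int_0^\cdot\mu_b(y)dy .
\]
We give $\Sigma$ the topology of locally uniform convergence, in which it is compact.

\begin{lemm}\label{noise}
We have $N_b=\cK w_b$. The law of $w_b$ on $[0,a]$ has a strictly positive density $R_{b,a}$ with respect to Wiener measure, and
\begin{equation}\label{R}
\log R_{b,a}(w_b)=-\int_0^a\mu_b\,dW^b+\frac12\int_0^a\mu_b^2\,dx .
\end{equation}
The map $(b,a)\mapsto R_{b,a}$ is continuous into $L^1$ of Wiener measure.
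\end{lemm}
\begin{proof}
Both $N_b(x)$ and $\cK w_b(x)$ belong to the first chaos of $W$. Their covariances with $\int u\,dW$, for $u\in C_c^\infty(0,\infty)$, are obtained by substituting the path $\int_0^\cdot u$ for $W$. For this path, \eqref{ident} with $v=b$ and $\varphi=N_b'$ reads $(W^b)'=\cQ N_b'+\mu_b$. So $w_b'=\cQ N_b'$ and $\cK w_b=N_b$. The covariances agree, which proves the first claim.

Hence $w_b$ is a process of diffusion type with drift functional $-\cM_b\cK w$. By Lemma \ref{tc}, this drift is almost surely square integrable both under the law of $w_b$ and under Wiener measure. By \cite[Theorem 7.7]{LS} the two laws are then equivalent, with density
\[
R_{b,a}(w)=\exp\left(-\int_0^a\cM_b\cK w\,dw-\frac12\int_0^a(\cM_b\cK w)^2dx\right).
\]
This gives \eqref{R}. By \eqref{Mb} the density is continuous in probability in $(b,a)$, and Scheff\'e's lemma gives continuity in $L^1$.
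\end{proof}

The following lemma is the central step. Composition with a rough perturbation of the identity is not a contraction of $L^2$. The lemma approximates it by one which does not look at the future of the perturbation.

\begin{lemm}\label{contr}
Let $\tilde\zeta:\R\to\R$ vanish outside $[4\rho,a-4\rho]$ and satisfy $\|\tilde\zeta\|_\infty\le C_1\eta\rho^\gamma$ and $[\tilde\zeta]_\gamma\le C_1\eta$. There is a linear operator $V^0$ on $L^2(\R)$, of norm at most one, with the following properties.
\begin{enumerate}
\item[(a)] $V^0g(x)$ depends only on $\tilde\zeta|_{(-\infty,x]}$ and $g|_{(-\infty,x+2\rho]}$.
\item[(b)] If $g\in L^2(\R)$, $[g]_{s,[\rho,a]}\lesssim1$ and $\tilde g(x)=g(x+\tilde\zeta(x))$, then
\[
\|V^0g-\tilde g\|^2+\left(\|g\|^2-\|V^0g\|^2\right)=o(\ep^2).
\]
\end{enumerate}
\end{lemm}
\begin{proof}
Let $\psi$ be the multiple of $\one_{[0,1/2)}-\one_{[1/2,1)}$ for which $\int_0^\infty|\hat\psi(r)|^2dr/r=1$, and put $\Psi_rg(x)=\int_0^1\psi(y)g(x+ry)dy$. Plancherel's theorem gives Calder\'on's identity
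\[
\int_0^\infty\|\Psi_rg\|^2\frac{dr}r=\|g\|^2 .
\]
Let $\nu=(2C_1\eta)^{1/(1-\gamma)}$, so that $\nu<\rho$. For $\nu\le r\le\rho$ define
\[
\xi_r(x)=x+\frac1r\int_{x-r}^x\tilde\zeta(y)dy,\qquad U_ru=\sqrt{\xi_r'}\;u\circ\xi_r .
\]
Since $|\xi_r'-1|\le C_1\eta r^{\gamma-1}\le\frac12$, the operator $U_r$ is unitary. For all other $r$ let $U_r=I$. Set
\[
V^0=\int_0^\infty\Psi_r^*U_r\Psi_r\frac{dr}r=I+\int_\nu^\rho\Psi_r^*(U_r-I)\Psi_r\frac{dr}r .
\]
Its norm is at most one by the Cauchy--Schwarz inequality. Property (a) holds because $\Psi_r^*u(x)$ involves only $u|_{[x-r,x]}$, and $\xi_r(x)\le x+\rho$.

By Calder\'on's identity, the left side in (b) equals
\begin{equation}\label{defect}
\|g\|^2-2\langle V^0g,\tilde g\rangle+\|\tilde g\|^2=\int_0^\infty\|U_r\Psi_rg-\Psi_r\tilde g\|^2\frac{dr}r .
\end{equation}
Let $r\le\rho$. The function $U_r\Psi_rg-\Psi_r\tilde g$ vanishes outside $[3\rho,a-3\rho]$. Take $x$ in this interval and let $z_0$ be the mean of $\tilde\zeta$ over $[x-r,x]$. Lemma \ref{avg}, applied to the two halves of $[x,x+r]$, and the H\"older continuity of $g$ give
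\[
|\Psi_r\tilde g(x)-\Psi_rg(x+z_0)|\lesssim\eta r^\kappa,\qquad|\Psi_rg(x)|+|\Psi_rg(x+z_0)|\lesssim r^s .
\]
If $r\ge\nu$, the factor $\sqrt{\xi_r'}$ causes a further error $O(\eta r^{\gamma-1}r^s)=O(\eta r^\kappa)$. If $r<\nu$, then $r^s\lesssim\eta r^\kappa$. In both cases $|U_r\Psi_rg-\Psi_r\tilde g|\lesssim\eta r^\kappa$, so the range $r\le\rho$ contributes $O(\eta^2\rho^{2\kappa})$ to \eqref{defect}.

Let $r>\rho$. Lemma \ref{avg} with $z_0=0$ gives $|\int_J(\tilde g-g)|\lesssim\eta\rho^{s+\gamma}$ whenever $|J|\le\rho$. Therefore $|\Psi_r(\tilde g-g)|\lesssim\eta\rho^\kappa\min(1,1/r)$, and this function is supported in an interval of length $a+r$. The range $r>\rho$ thus contributes $O(\eta^2\rho^{2\kappa}\log(1/\rho))$. Now use \eqref{scales}.
\end{proof}

We next construct the pilot estimator. Suppose that we are given a number $c$ with
\begin{equation}\label{c}
|b(0)-c|\le\rho^\beta,
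\end{equation}
and put $X_t=ct$ for $t<0$. Fix $\vartheta\in C_c^\infty(0,1)$ with $\int\vartheta=1$ and $\int y\vartheta(y)dy=0$, and let $\bar X_t=\int_0^1\vartheta(y)X_{t-\rho y}dy$. Define $\sigma$ by $\sigma(0)=0$ and by letting $\sigma'$ be the projection of $\bar X'$ onto $[b_-/2,2b_+]$. Set
\[
\tau=\sigma^{-1},\qquad v=\sigma'\circ\tau,\qquad\hat b(x)=v(x-3\rho),\qquad\zeta(x)=X_{\tau(x)}-x .
\]
Then $\tau=\tau_v$, each $\tau(x)$ with $x\ge0$ is a stopping time, and $v$ and $\zeta$ are adapted to $(\cF_{\tau(x)})_{x\ge0}$. For every path, $v$ is locally Lipschitz. These functions of the path do not involve $b$. We also write
\[
f=b-\hat b,\qquad F=(b^H-\hat b^H)/H,\qquad g=\cQ F.
\]

\begin{lemm}\label{pilot}
Assume \eqref{c}. On $\Omega_\ep$ the following bounds hold on $[-\rho,\bar a]$, with a deterministic constant $C_0$:
\[
|v-b|+|f|+|F|\lesssim\rho^\beta,\qquad[v]_\beta+[f]_\beta+[F]_\beta\lesssim1,
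\]
\begin{equation}\label{zeta}
|\zeta|\le C_0\eta\rho^\gamma,\qquad[\zeta]_\gamma\le C_0\eta .
\end{equation}
\end{lemm}
\begin{proof}
Let $0\le t\le T_0$ and $t-\rho\le t'\le t$. On $[t',t]$ the path moves by $O(\rho)$, so its drift is $b(X_t)+O(\rho^\beta)$. Since $\rho^\beta|t-t'|\le\eta|t-t'|^\gamma$,
\begin{equation}\label{loc}
|X_{t'}-X_t-b(X_t)(t'-t)|\lesssim\eta|t-t'|^\gamma .
\end{equation}
The smoothing reproduces affine functions. Hence
\[
|\bar X_t-X_t|\lesssim\eta\rho^\gamma,\qquad|\bar X_t'-b(X_t)|\lesssim\rho^\beta,\qquad|\bar X_t''|\lesssim\rho^{\beta-1}.
\]
In particular $\sigma=\bar X$ up to time $T_0$, and all the uniform bounds follow. For increments longer than $\rho$, the H\"older bounds are consequences of the uniform ones. For shorter increments, use $|v'|\lesssim\rho^{\beta-1}$ for $v$, $f$ and $F$. For $\zeta$, use \eqref{loc} and the bound on $\bar X'-b(X)$.
\end{proof}

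From now on we stop $\zeta$ at the infimum of those $x$ for which \eqref{zeta} fails on $[0,x]$. It then satisfies \eqref{zeta} for every path, remains adapted, and is unchanged on $[0,\bar a]$ on $\Omega_\ep$. Put $\xi(x)=x+\zeta(x)$ and $\tilde\zeta=\chi\zeta$. Here $\chi$ equals $1$ on $[5\rho,a-5\rho]$, equals $0$ outside $[4\rho,a-4\rho]$, and is linear in between. Lemma \ref{contr} applies to $\tilde\zeta$.

\begin{lemm}\label{comm}
Assume \eqref{c}. On $\Omega_\ep$ we have $|g|\lesssim\rho^s$ and $[g]_s\lesssim1$ on $[\rho,\bar a]$, and
\[
\left\|\cQ(v^{H-1}f\circ\xi)-g(\cdot+\tilde\zeta)\right\|_{L^2(0,a+\rho)}=o(\ep).
\]
\end{lemm}
\begin{proof}
Lemma \ref{pt} with $r=\rho$ gives the bound on $|g|$. Let $0<z\le\rho\le x$ and $\lambda=1+z/x$. By \eqref{dil},
\[
g(x+z)-g(x)=(1-\lambda^\alpha)g(x+z)+\cQ[F(\lambda\,\cdot)-F](x).
\]
The first term is $O(z\rho^{s-1})=O(z^s)$. On $[0,x]$ the function $F(\lambda\,\cdot)-F$ is $O(z^\beta)$ and has bounded $\beta$--seminorm. So the second term is $O(z^s)$, by Lemma \ref{pt} with $r=z$. Together with the bound on $|g|$, this proves $[g]_s\lesssim1$.

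We now replace $v^{H-1}f\circ\xi$ by $F\circ\xi$. Their difference is the product of $f\circ\xi$ and
\[
v^{H-1}-\int_0^1(\hat b+\lambda f)^{H-1}\circ\xi\;d\lambda .
\]
Both factors are $O(\rho^\beta)$ and have modulus of continuity $O((z+\eta z^\gamma)^\beta)$. If $\alpha>0$, then $\beta\gamma>\alpha$ and \eqref{scales} give
\begin{equation}\label{mod}
\int_0^r(z+\eta z^\gamma)^\beta z^{-1-\alpha}dz\lesssim r^{s}\qquad\text{for }r=\rho\text{ and for }r=\rho^{1+\beta}.
\end{equation}
By Lemma \ref{pt} with $r=\rho$, the image of the product under $\cQ$ is $O(\rho^{2\beta}(x\wedge\rho)^{-\alpha_+})$. Its $L^2$ norm is $O(\rho^{\beta+s})=o(\ep)$. It remains to compare $\cQ(F\circ\xi)$ with $g(\cdot+\tilde\zeta)$.

Consider first the boundary layers $(0,5\rho)$ and $(a-5\rho,a+\rho)$, and take $r=\rho^{1+\beta}$. We have $|F\circ\xi-F|\lesssim r^\beta$. Lemma \ref{pt} and \eqref{mod} give
\[
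|\cQ(F\circ\xi)(x)-g(x)|\lesssim r^\beta(x\wedge r)^{-\alpha_+}.
\]
Also $|g(\cdot+\tilde\zeta)-g|\lesssim r^s$. The $L^2$ norm over the layers is therefore $O(\rho^{1/2+(1+\beta)s})$, which is $o(\ep)$ by \eqref{gam}.

Finally let $x\in[5\rho,a-5\rho]$, so that $\tilde\zeta(x)=\zeta(x)$, and put $\lambda=\xi(x)/x=1+O(\rho^\beta)$. By \eqref{dil},
\[
\cQ(F\circ\xi)(x)-g(\xi(x))=(\lambda^\alpha-1)g(\xi(x))+\cQ\varphi(x),
\]
where
\[
\varphi(y)=F(y+\zeta(y))-F(y+\zeta_x(y)),\qquad\zeta_x(y)=y\zeta(x)/x .
\]
The first term on the right is $O(\rho^{\beta+s})$. Both $\zeta$ and $\zeta_x$ satisfy \eqref{zeta} on $[0,x]$, and they agree at $0$ and at $x$. On a dyadic piece $I$ of length $r$ they thus differ by $O(\eta(r\wedge\rho)^\gamma)$. Cut any subinterval $J\subset I$ into intervals of length at most $r\wedge\rho$. Lemma \ref{avg} then yields
\[
\Big|\int_J\varphi\Big|\lesssim\eta\,r\,(r\wedge\rho)^{\beta+\gamma-1}.
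\]
Since $\varphi(x)=0$, we have $\cQ\varphi(x)=\int_0^xk(x,y)\varphi(y)dy$. Integrating by parts on each piece and using \eqref{kbound}, we obtain
\[
|\cQ\varphi(x)|\lesssim\eta\sum_{r=2^{-j}x,\ j\ge2}r^{-\alpha}(r\wedge\rho)^{\beta+\gamma-1}\lesssim\eta\rho^\kappa=o(\ep).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: fixing the endpoints.} We use a one-dimensional form of Le Cam's passage from local to global approximations \cite{LeCam}. Suppose that a real functional $t(b)$ has an estimator with error $o_P(d)$, uniformly in $b$, where $d/\ep\to\infty$. Add to the experiment an independent observation which is uniform on $\ep\mathbb{Z}\cap[t(b)-d,t(b)+d]$. The new experiment is asymptotically equivalent to the old one. Indeed, replacing $t(b)$ by its estimator simulates the extra observation with total variation error $o(1)$.

We apply this to $t(b)=b(0)$ and $d=\rho^\beta$, in both experiments. With $r=\ep^{1/(\beta+1-\gamma)}=o(\rho)$, the statistics $X_r/r$ and $Y_r/r$ estimate $b(0)$ and $b(0)^H/H$ with error $O_P(r^\beta)$. Here we used $[N_b]_\gamma\lesssim[B]_\gamma$. In case (ii) we also add the variable $A$ to $\cE_{\ep,T}$. This is allowed by Lemma \ref{avg}, since $\eta=o(\delta)$.

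A Markov kernel may depend on the added observations, which take finitely many values. It therefore suffices to prove the following, uniformly in $c$ and $a$. On the set of $b\in\Sigma$ which satisfy \eqref{c}, and in case (ii) also $|x_T^b-a|\le\delta$, observing $X$ up to time $S$ is asymptotically equivalent to $\cG_\ep^a$. Here $S=T$ in case (ii). In case (i) we take $S=T_a\wedge T_0$, which equals $T_a$ on $\Omega_\ep$.

Put $\bar S=\sigma(S)$. On $\Omega_\ep$, the distance $|\bar S-a|$ is $O(\rho^{1+\beta})$ in case (i) and $O(\delta)$ in case (ii). By \eqref{gam}, and in case (ii) by \eqref{gam2} and $\beta>\gamma$,
\begin{equation}\label{end}
|\bar S-a|=o(\rho),\qquad|\bar S-a|\,\rho^{2s}=o(\ep^2)\qquad\text{on }\Omega_\ep .
\end{equation}

\emph{Step 2: both experiments on one space.} Let $\tilde Z(x)=\int_0^{\tau(x)}\sqrt{\sigma'}\,dZ$, and define $\tilde W$ from $W$ in the same way. Under $P_b$, the process $\tilde W$ is an $(\cF_{\tau(x)})$--Wiener process and
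\[
d\tilde Z=h_b\,dx+\ep\,d\tilde W,\qquad h_b=v^{-1/2}\,\cQ(b\circ X)\circ\tau .
\]
Let $V^0$ be the operator of Lemma \ref{contr}, and put
\[
q_b=\one_{[0,a]}\cQ(b^H/H),\qquad\hat q=\one_{[0,a]}\cQ(\hat b^H/H),
\]
\[
\hat h=\cQ(v^{H-1}\hat b\circ\xi)+\cM_v\Big(\int_0^\cdot v^Hd\xi\Big)-V^0\hat q .
\]
The process $\hat h$ does not involve $b$. It is adapted, by Lemma \ref{contr}(a) and the delay $3\rho$ in $\hat b$. On $\Omega_\ep$, the integral $\int_0^{\bar a}\hat h^2$ is strictly less than a deterministic constant. We set $\hat h$ to zero once $\int_0^x\hat h^2$ reaches this constant. By Girsanov's theorem there is then a probability $P_*\sim P_0$ on $\cF_S$ under which $W^*=\ep^{-1}(\tilde Z-\int_0^\cdot\hat h)$ is a Wiener process up to $\bar S$.

Enlarge the space by an isonormal process $W'$ on $L^2(\R)$ which is independent of $X$ under $P_*$. The operators
\[
V=\one_{[0,\bar S]}V^0,\qquad D=(I-V^*V)^{1/2}
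\]
are $\cF_S$--measurable, and $Vu$ is adapted for deterministic $u$. Define
\[
G(u)=\int Vu\,dW^*+W'(Du),\qquad u\in L^2(\R).
\]
Conditioning on $\cF_S$, we find
\[
E_*e^{iG(u)}=e^{-\|u\|^2/2}\,E_*\exp\Big(i\int Vu\,dW^*+\frac12\|Vu\|^2\Big)=e^{-\|u\|^2/2},
\]
because the last exponential is the terminal value of a bounded martingale. Thus $G$ is exactly isonormal under $P_*$.

For adapted $u$ and $\cF_S$--measurable $u'\in L^2(\R)$, write
\[
\Lambda(u,u')=\exp\left(\frac1\ep\int_0^{\bar S}u\,dW^*+\frac{W'(u')}\ep-\frac{\|\one_{[0,\bar S]}u\|^2+\|u'\|^2}{2\ep^2}\right).
\]
The function $\hat q_S=\hat q\,\one_{\{\bar S\ge a-\rho\}}$ is $\cF_S$--measurable and equals $\hat q$ on $\Omega_\ep$. Put $G_b(u)=G(u)-\ep^{-1}\langle q_b,u\rangle$, and identify $G_b$ with the path $x\mapsto G_b(\one_{[0,x]})$. We introduce three probability measures:
\[
\tilde P_b=\Lambda(h_b-\hat h,D\hat q_S)\,P_*,\qquad\bar P_b=\Lambda(Vq_b,Dq_b)\,P_*,\qquad\tilde Q_b=R_{b,a}(G_b)\,\bar P_b .
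\]

By \eqref{lik}, the observed path has law $P_b$ under $\tilde P_b$. Given this path, $W'=W''+\ep^{-1}\langle D\hat q_S,\cdot\rangle$ with $W''$ isonormal. This conditional law does not involve $b$. Hence $(\tilde P_b)_b$ is equivalent to observing $X$ up to $S$.

Next, $\Lambda(Vq_b,Dq_b)=\exp(\ep^{-1}G(q_b)-\frac12\ep^{-2}\|q_b\|^2)$, so $G_b$ is isonormal under $\bar P_b$. The restriction of $G$ to $[0,a]$ is sufficient for $(\tilde Q_b)_b$, and under $\tilde Q_b$ it has the law of $\ep^{-1}\int_0^\cdot q_b+w_b$. By Lemma \ref{noise}, this is the law of $\cK^{-1}Y/\ep$. Hence $(\tilde Q_b)_b$ is equivalent to $\cG_\ep^a$.

It remains to show that the total variation distance between $\tilde P_b$ and $\tilde Q_b$ tends to zero uniformly.

\emph{Step 3: the likelihood ratio.} We realize $\tilde P_b$ by solving \eqref{SDE} with $B=\cK W$ and taking an independent isonormal process $W''$. Put
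\[
e=\ep^{-1}\one_{[0,\bar S]}(h_b-\hat h-V^0q_b),\qquad e'=\ep^{-1}D(\hat q_S-q_b).
\]
Direct substitution, using $V^*V+D^2=I$, gives
\begin{align}
\log\frac{d\tilde P_b}{d\bar P_b}&=\int e\,d\tilde W+W''(e')+\frac12\|e\|^2+\frac12\|e'\|^2,\label{LR}\\
G_b(u)&=\int Vu\,d\tilde W+W''(Du)+\langle Vu,e\rangle+\langle Du,e'\rangle.\label{Gb}
\end{align}

Work on $\Omega_\ep$. There $\xi=X\circ\tau$, and therefore
\[
\int_0^\cdot v^Hd\xi=\int_0^\cdot v^{H-1}b\circ\xi\,dy+\ep N_v .
\]
Apply \eqref{ident} with $\varphi=v^{H-1}b\circ\xi$, which is admissible because $\beta\gamma>\alpha$. Writing $g_a=\one_{[0,a]}g=q_b-\hat q$, we obtain
\[
h_b-\hat h-V^0q_b=\left\{\cQ(v^{H-1}f\circ\xi)-V^0g_a\right\}-\ep\,\cM_vN_v .
\]
By \eqref{end} and Lemma \ref{comm}, the $L^2$ norm of $g$ between $a$ and $\bar S$ is $o(\ep)$. Lemmas \ref{contr} and \ref{comm} then show that the term in braces is $o(\ep)$ in $L^2(0,\bar S)$. For the same reasons,
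\[
\|Dg_a\|^2=\|g_a\|^2-\|V^0g_a\|^2+\|\one_{\R\setminus[0,\bar S]}V^0g_a\|^2=o(\ep^2).
\]
Consequently
\begin{equation}\label{ee}
\|e+\one_{[0,\bar S]}\cM_vN_v\|+\|e'\|=o(1)\qquad\text{on }\Omega_\ep .
\end{equation}

\emph{Step 4: passage to the limit.} Take any sequence $(\ep_n,a_n,c_n,b_n)$ allowed in Step 1, with $\ep_n\to0$, and use the same $W$ and $W''$ for every $n$. By compactness we may assume that $a_n\to a$ and $b_n\to b\in\Sigma$.

By Lemma \ref{pilot}, almost surely $v_n\to b$ uniformly on $[0,\bar a]$, with bounded $\beta$--seminorms. In particular $\tau_n\to\tau_b$ in $C^1[0,\bar a]$. Lemma \ref{tc} and \eqref{ee} give
\[
e_n\to-\one_{[0,a]}\mu_b,\qquad e_n'\to0\qquad\text{in }L^2(\R),\text{ almost surely}.
\]
For $u\in C_c^\infty(0,a)$, Lemma \ref{contr}(b) gives $V_nu\to u$, and hence $D_nu\to0$.

To pass to the limit in the stochastic integrals, write them in the original time:
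\[
\int u_n\,d\tilde W_n=\int u_n(\sigma_n(t))\sqrt{\sigma_n'(t)}\,dW_t .
\]
For $u_n=e_n$ and for $u_n=V_nu$, the integrands on the right are adapted and converge almost surely in $L^2(dt)$. It now follows from \eqref{R}, \eqref{LR} and \eqref{Gb} that, in probability,
\begin{equation}\label{lim}
\frac{d\tilde P_{b_n}}{d\bar P_{b_n}}\to R_{b,a}(w_b),\qquad G_{b_n}(u)\to\int u\,dw_b\quad\text{for }u\in C_c^\infty(0,a).
\end{equation}

We claim that also $R_{b_n,a_n}(G_{b_n})\to R_{b,a}(w_b)$ in probability. Let $\lambda>0$. Choose a bounded continuous function $R'$ of finitely many integrals $\int u_j\,dw$, with $u_j\in C_c^\infty(0,a)$, which is within $\lambda$ of $R_{b,a}$ in $L^1$ of Wiener measure. By \eqref{lim}, $R'(G_{b_n})\to R'(w_b)$. By Lemma \ref{noise}, the $\bar P_{b_n}$--expectation of $|R_{b_n,a_n}-R'|(G_{b_n})$ is at most $2\lambda$ for large $n$. Thus, for every $K>0$,
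\[
\tilde P_{b_n}\left(|R_{b_n,a_n}-R'|(G_{b_n})>\sqrt\lambda\right)\le2K\sqrt\lambda+\tilde P_{b_n}\Big(\frac{d\tilde P_{b_n}}{d\bar P_{b_n}}>K\Big).
\]
The likelihood ratios on the right are tight, by \eqref{lim}. Moreover $R'(w_b)\to R_{b,a}(w_b)$ in probability as $\lambda\to0$, since the law of $w_b$ is absolutely continuous. Letting $n\to\infty$, then $\lambda\to0$, then $K\to\infty$ proves the claim.

Since $R_{b,a}(w_b)>0$, we conclude that $d\tilde Q_{b_n}/d\tilde P_{b_n}\to1$ in $\tilde P_{b_n}$--probability. The total variation distance is the $\tilde P_{b_n}$--expectation of $(1-d\tilde Q_{b_n}/d\tilde P_{b_n})_+$, so it tends to zero.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By Lemma \ref{noise}, the law of $N_b$ on $[0,a]$ is continuous in $b$ in total variation. With Theorem \ref{main} this gives (a).

The densities of these laws with respect to the law of $B$ are strictly positive and form a compact subset of $L^1$. They are therefore uniformly integrable and uniformly bounded away from zero in probability. So, for measurable functions $\phi_{\ep,b}$ with values in $[0,1]$, we have $\sup_bE\phi_{\ep,b}(N_b)\to0$ if and only if $\sup_bE\phi_{\ep,b}(B)\to0$. Apply this to the loss of a decision rule, viewed as a function of the noise, and use Theorem \ref{main}. This gives (b).
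\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
To simplify the notation we assume $b_-<1<b_+$ and perturb the constant drift $1$. Any other constant in $(b_-,b_+)$ is treated in the same way. Below, $L_0>0$ is a small constant.

(i) Let $f_1$ and $f_2$ be the real and imaginary parts of $L_0\lambda^{-1/2}e^{i\lambda x}$. For large $\lambda$ we have $1+f_j\in\Sigma$. Take
\[
\lambda=K\ep^{-1/(1-H)},\qquad\varpi=(\ep\lambda)^{1/H},
\]
where $K$ is large and fixed. Then $\ep^{-2}\lambda^{2\alpha-1}=K^{2H-2}$ and $\ep^{-2}\lambda^{-1}\varpi^{2\alpha}=K^{1-1/H}$. The implicit constants below do not depend on $K$.

Let $\mathsf h_j$ be one minus the Hellinger affinity between the laws for the drifts $1$ and $1+f_j$ in $\cE_\ep^a$. Let $\mathsf h_j^0$ be the same quantity in $\cG_\ep^{a,0}$. Asymptotic equivalence of these two experiments would imply $\mathsf h_j-\mathsf h_j^0\to0$. We have
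\[
\mathsf h_j^0=1-e^{-J_j/8},\qquad J_j=\ep^{-2}\|\cQ\varphi_j\|_{L^2(0,a)}^2,\qquad\varphi_j=\{(1+f_j)^H-1\}/H .
\]
In $\cE_\ep^a$ we may stop at $S=T_a\wedge2a$, with error $o(1)$. Under the drift $1$ we have $X_t=t+\ep B_t$. The log-likelihood ratio is then $M_j-I_j/2$, where $M_j$ is the terminal value of a martingale with bracket
\[
I_j=\ep^{-2}\int_0^S\cQ(f_j\circ X)^2dt .
\]

Let $H<1/2$. The spectral density of fractional noise is proportional to $|\cdot|^{1-2H}$, so $\int_0^a\cos(\lambda x)dB_x$ has variance $O(\lambda^{1-2H})$. Also $\int_0^a\varphi_1\cos(\lambda x)dx\gtrsim\lambda^{-1/2}$. The Cauchy--Schwarz inequality gives $J_1\gtrsim K^{2H-2}$. On the other hand $|k(t,u)|\lesssim(t-u)^{-\alpha-1}$, and hence
\[
E|\cQ e^{i\lambda X}(t)|^2\lesssim\int_0^\infty z^{-2\alpha-1}e^{-(\varpi z)^{2H}/2}dz\lesssim\varpi^{2\alpha}.
\]
Thus $\mathsf h_1\le EI_1/4+o(1)\lesssim K^{1-1/H}$. Since $1-1/H<2H-2<0$, the difference $\mathsf h_1^0-\mathsf h_1$ stays bounded away from zero when $K$ is large.

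Let $H>1/2$. Lemma \ref{pt} with $r=1/\lambda$ gives $J_j\lesssim K^{2H-2}$. The process $\check X_t=\lambda X_{t/\varpi}$ is a standard fractional Brownian motion plus the drift $K^{1-1/H}t$. Extend it to negative times, with stationary increments. By \eqref{Q},
\[
|\cQ e^{i\check X}(t)|\ge|c_H|\,\Xi_t-O(t^{-\alpha}),\qquad\Xi_t=\int_0^\infty\frac{1-\cos(\check X_t-\check X_{t-z})}{z^{1+\alpha}}dz .
\]
The process $\Xi$ is stationary and ergodic, and its mean is at least $\int_0^\infty(1-e^{-z^{2H}/2})z^{-1-\alpha}dz>0$. Use \eqref{dil}, the ergodic theorem and the Cauchy--Schwarz inequality. They give $I_1+I_2\ge2I_0$ with probability tending to one, where $I_0$ is a constant multiple of $K^{1-1/H}$. So $P(I_j\ge I_0)\ge1/3$ for some $j$.

Stop the corresponding martingale when its bracket reaches $I_0$, and call the stopped values $M$ and $I$. Stopping can only increase the affinity. For $dP'=e^{M/2-I/8}dP$, the stopped affinity is $E'e^{-I/8}$, and the Cauchy--Schwarz inequality gives $P'(I=I_0)\ge e^{-I_0/4}/9$. Hence $\mathsf h_j\gtrsim K^{1-1/H}$. Now $2H-2<1-1/H<0$, so $\max_j(\mathsf h_j-\mathsf h_j^0)$ stays bounded away from zero when $K$ is large.

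In both cases $\cE_\ep^a$ and $\cG_\ep^{a,0}$ are not asymptotically equivalent on $\{1,1+f_1,1+f_2\}$. Since $N_1=B$, the conclusion of Corollary \ref{cor}(a) fails.

To treat $\cG_\ep^a$, let $d(\lambda)$ be the larger of the total variation distances between the laws of $N_{1+f_j}$ and $B$ on $[0,a]$, $j=1,2$. If $d(\lambda)\to0$ as $\lambda\to\infty$, the preceding argument applies to $\cG_\ep^a$ too.

Otherwise, fix $\ep$ and let $\lambda\to\infty$ along a sequence with $d(\lambda)\ge d_0>0$. Taking the difference of two independent copies of $Y$ removes the mean. So, in $\cG_\ep^a$, the laws for $1$ and for one of the drifts $1+f_j$ are at distance at least $d_0/2$. In $\cE_\ep^a$ their distance tends to zero. Indeed, $f_j\to0$ in $C^{\beta'}$ for any $\beta'\in(\alpha_+/H,1/2)$, so by Lemma \ref{pt} the Kullback--Leibler divergence tends to zero on every bounded time interval. Therefore $\Delta(\cE_\ep^a,\cG_\ep^a)\ge d_0/4$ for every $\ep$.

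(ii) Let $\phi\in C_c^\infty(0,1)$ be nonnegative and nonzero, and put
\[
b_1(x)=1+L_0\ep^H\phi\left((x-T-\eta)/\ep\right).
\]
Since $\beta\le H$, we have $b_1\in\Sigma$. The solutions for $1$ and $b_1$ coincide until they reach $T+\eta$. This happens before time $T$ with probability tending to zero, so the two drifts cannot be distinguished in $\cE_{\ep,T}$.

In $\cG_{\ep,T}$, both drifts have $x_T^b=T$, and $P(A\ge T+\eta+\ep)\to1/2$. The increment of $Y$ over $[T+\eta,T+\eta+\ep]$ is Gaussian under both drifts. Its standard deviation under the drift $1$ is $\ep^{1+H}$, and its two means differ by at least a constant times $\ep^{1+H}$. The total variation distance between the two laws therefore stays bounded away from zero.

(iii) Choose a smooth $b$ with values in a compact subset of $(b_-,b_+)$ and with $[b]_\beta<L$, such that $\sqrt b$ is not affine on $[0,a]$. Compare $b$ with $b+\ep f$ for $f\in C_c^\infty(\R)$. If the experiments were asymptotically equivalent, Corollary \ref{cor}(a) would show that $\int_0^\cdot b^{H-1}f$ has the same Cameron--Martin norm for $N_b$ as for $B$ on $[0,a]$. The two norms are equivalent by Lemma \ref{noise}, and these functions are dense. So $N_b$ and $B$ would have the same law.

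Off the diagonal, the mixed derivative of the covariance of $N_b$ is
\[
H(2H-1)\left\{b(x)b(y)(\tau_b(x)-\tau_b(y))^2\right\}^{H-1}.
\]
Since $H\ne1/2$, equality with $H(2H-1)|x-y|^{2H-2}$ forces $b(x)b(0)\tau_b(x)^2=x^2$, that is, $(1/\tau_b)'=-b(0)/x^2$. Then $x/\tau_b(x)$ is affine, and so is $\sqrt b$. This contradicts the choice of $b$.
\end{proof}

\end{document}
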